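# Random Integrate-and-Fire Neurons Have Worst-Case Sensitivity Nearly Linear in the Latency

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a fraction $\nu$ of each input frame of a random spiking neuron with $n$ inputs and threshold $\theta$ is flipped. Araya, Datres and Kutyniok bound the probability that its output at time $t$ changes by $C(1+\theta)t^2\sqrt\nu\log n$. In their model (Gaussian weights, no leak), we show that the worst case over input sequences is $\min\{1,1/\theta,t\sqrt\nu/\theta\}$, up to powers of $\log t$. The upper bound always holds. The lower bound holds for even $t$, $\theta\le\max\{1,t/4\}$, $\nu\ge1/n$ and large $n$. We also show that their bound fails for very small thresholds. For wide networks of fixed depth $L$, fixed threshold and even latency $T$, the worst-case probability that an output spike count changes is $\min\{1,T^2\nu\}^{1/2^L}$, up to powers of $\log T$. The upper bounds follow from a new inequality for the spike count of an arbitrary centered Gaussian sequence.

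## 1 Introduction

A neuron in a Spiking Neural Network (SNN) carries its potential from one step to the next. A small input error can therefore accumulate, and one changed spike can alter all later ones. Araya, Datres and Kutyniok [1] bounded these effects for random networks on arbitrary input sequences. Their bounds on the probability of a changed output are

$$C(1+\theta)\,t^2\sqrt{\nu}\,\log n\qquad\text{and}\qquad Cn_L(1+\theta)\,T^4\,\nu^{1/2^{2L+1}}\log^{3/2}n$$

for a neuron and for an $L$-layer classifier with $n_L$ classes, the latter up to an exponentially small term. They suggest that the factors in $\theta$ and $T$ may come from the proof. We determine how far the neuron bound can be improved, up to logarithms, and do the same for the spike counts of a network.

**Contributions.** (1) For a neuron, we replace $(1+\theta)t^2\log n$ by $t\log^2(2t)/\theta$. For $\theta\le1$, even $t$ and large $n$, we construct inputs showing that the order $t\log(2t)/\theta$ is necessary. (2) For a network, we replace $T^4\nu^{1/2^{2L+1}}$ by $(T^2\nu)^{1/2^L}$, up to logarithms. At fixed depth and threshold, this rate is attained by the output spike counts. It is also attained by the label when spikes are coded as $0/1$. (3) We prove that, on centered Gaussian drives, the spike count is Lipschitz in expectation with constant $\mathcal O(\log^2(2t))$, whatever the covariance.

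**Related Works.** To our knowledge, [1] gives the best previous bounds for this model on arbitrary inputs. The loss of a square root in each layer appears for sign networks in [2], and we follow the layer-by-layer conditioning of [1, 2]. Deterministic perturbation bounds are given in [3, 4]. Measuring a perturbation by its largest partial sum is the viewpoint of Moser and Lunglmayr [4]. A deterministic bound on counts must allow an error of one spike, so it does not show that disagreement is rare. The fact that a lead of one spike either persists or vanishes is also used in [5].

On the Gaussian side, anti-concentration is known for maxima [6, 7, 8], for the $k$-th order statistic with a factor $k$ [9], and for min–max statistics with a factor linear in the number of rows [10]. The spike count nests up to $t$ minima and maxima of variables with unrestricted variances, so linear losses are too large for us. We borrow Nazarov's idea [6, 7] of charging boundary pieces to disjoint tubes. Our tubes do not follow the normals, and their disjointness comes from the reset rule. The logarithm in our lower bound comes from the standard example of a maximum of independent Gaussians [8].

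**Notation.** We write $[a]=\{1,\dots,a\}$, $d_H$ for the Hamming distance, and $\mathbf 1_J$ for the indicator vector of $J$. The standard Gaussian density in any dimension is $\varphi$, the one-dimensional upper tail is $\bar\Phi$, and $\operatorname{sd}$ denotes standard deviation. For input sequences $x,y$, let $\nu_k=d_H(x_k,y_k)/n$ and $\bar\nu_t=\frac1t\sum_{k\le t}\nu_k$. We call $x,y$ *$\nu$-close* if $\nu_k\le\nu$ for all $k$. Constants $c,C>0$ are absolute unless stated otherwise.

## 2 The Discrete-Time Integrate-and-Fire Model

We use the recursion of [1] under its standing assumption of no leak. A neuron with weights $w\sim\mathcal N(0,I_n/n)$, threshold $\theta>0$ and inputs $x_t\in\{-1,1\}^n$ evolves by

$$u_t=u_{t-1}+w^\top x_t-\tfrac\theta2(s_{t-1}+1),\qquad s_t=\operatorname{sign}(u_t-\theta),\tag{1}$$

with $u_0=0$, $s_0=-1$ and $\operatorname{sign}(0)=1$.

**Networks.** An $L$-layer network has widths $n_0=\dots=n_{L-1}=n$, output width $n_L$, and independent $\mathcal N(0,1/n)$ weights. In a *signed* network, which is the model of [1], each layer receives the vector $s_t$ of the preceding layer. In a *$0/1$ network* it receives $(s_t+\mathbf 1)/2$. In both, the first layer receives $x_t$. The label $f^{L,T}(x)$ is the index of the output neuron with the most spikes up to time $T$. Ties go to the smallest index.

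## 3 Spike Counts of Gaussian Sequences

For $z\in\mathbb R^t$, define

$$N_0(z)=0,\qquad N_k(z)=N_{k-1}(z)+\mathbb 1\{z_k\ge N_{k-1}(z)+1\}.$$

Summing (1) shows that the neuron fires $N_k(X)$ times up to time $k$, where

$$X_k=\theta^{-1}w^\top(x_1+\dots+x_k)$$

is its *drive*. We write $Y$ for the drive under a second input $y$. In any layer, $(X,Y)$ is a centered Gaussian vector conditionally on the earlier layers.

**Theorem 1** (Gaussian spike counts). *For every centered Gaussian vector $(X,Y)\in\mathbb R^t\times\mathbb R^t$,*

$$\mathbb E\,|N_t(X)-N_t(Y)|\le C\log^2(2t)\;\mathbb E\|X-Y\|_\infty .$$

A union bound over the time steps would lose a factor $t$. The gain comes from counting only those changed spikes that no later spike compensates. The proof is in Appendix A.

## 4 Worst-Case Stability of Neurons and Networks

We start with one neuron. The proof is in Appendix B.

**Theorem 2** (Single neuron).

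*(a) For all $n,t,\theta$ and all inputs $x,y$,*

$$\mathbb P_w[s_t(x)\ne s_t(y)]\le\frac{C\log^2(2t)}{\theta}\,\min\Big\{t\sqrt{\bar\nu_t},\ \sqrt{\log(2t)}\Big\}.$$

*(b) Let $t$ be even, $\theta\le1$ and $n\ge n_*(t,\theta)$. For every $\nu\in[1/n,1]$ there are $\nu$-close inputs with*

$$\mathbb P_w[s_t(x)\ne s_t(y)]\ge c\min\Big\{1,\ \frac{t\log(2t)\sqrt\nu}{\theta}\Big\}.$$

*The same lower bound holds for $\mathbb P[f^{1,t}(x)\neq f^{1,t}(y)]$ with two classes.*

*(c) Let $1\le\theta\le t/4$ and $n\ge t^2$. For every $\nu\in[1/n,1]$ there are $\nu$-close inputs with*

$$\mathbb P_w[s_t(x)\ne s_t(y)]\ge c\min\{1,t\sqrt\nu\}/\theta .$$

Thus one of the two factors $t$ in [1, Thm. 1] can be reduced to $\log^2(2t)$, and the other is necessary. Part (b) also shows that the factor $\log^2(2t)$ in Theorem 1 cannot be replaced by $o(\log t)$. Since $n_*$ does not depend on $\nu$, the lower bounds apply in the regime $\nu=\mathcal O(1/\sqrt n)$ of [1].

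For networks, let $K(x)$ be the number of spikes that a given output neuron fires up to time $T$. The next result is proved in Appendices C and D.

**Theorem 3** (Networks).

*(a) For signed and $0/1$ networks, all $n,L,T,\theta$ and all inputs,*

$$\mathbb P[K(x)\ne K(y)]\le\frac{C\log^5(2T)}{\min\{1,\theta\}^2}\,\big(T^2\bar\nu_T\big)^{1/2^L}.$$

*The probability that $f^{L,T}(x)\ne f^{L,T}(y)$ is at most $n_L$ times the right-hand side.*

*(b) Let $T$ be even, $n\ge n_*(T,\theta,L)$ and $\nu\in[1/n,1]$. For either kind of network there are $\nu$-close inputs with*

$$\mathbb P[K(x)\ne K(y)]\ge c_{\theta,L}\min\{1,T^2\nu\}^{1/2^L}.$$

*For $0/1$ networks with two classes, the same lower bound holds for $\mathbb P[f^{L,T}(x)\ne f^{L,T}(y)]$.*

At any fixed depth and threshold, worst-case stability of the counts is therefore lost at latency $T=\nu^{-1/2}$, up to logarithms. By comparison, the bound of [1, Thm. 2] is informative only for $T\lesssim\nu^{-1/2^{2L+3}}$.

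## 5 A Two-Step Example

The effect of a small threshold is already visible with one flipped bit. Let $\theta=n^{-1/2}$ and $x=(\mathbf 1,-\mathbf 1)$, and obtain $y$ by flipping the first bit of the second frame. Then $X_2=0$, so $s_2(x)=-1$. Also $Y_2=2w_1/\theta$, so $s_2(y)=1$ whenever $w_1\ge\theta$. Hence

$$\mathbb P_w[s_2(x)\ne s_2(y)]\ge\bar\Phi(1)>0.15\qquad\text{for every }n.$$

The bound of [1, Thm. 1] is $\mathcal O(n^{-1/2}\log n)$ here, so it cannot hold with one absolute constant for all $\theta$ and $n$. Theorem 2(a) shows that it does hold for $\theta\ge1/\log n$.

## 6 Conclusion

We found the worst-case sensitivity of a random integrate-and-fire neuron, and of the spike counts of a random network, up to logarithms in the latency and within the ranges stated above. For these quantities a polynomial dependence on the latency is unavoidable. For a neuron, it is a small threshold, rather than a large one, that harms stability.

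**Future directions.** One factor $\log t$ separates Theorem 2(a) from Theorem 2(b). We do not claim that the power of $\theta$ in Theorem 3(a) is optimal. For signed networks with hidden layers, our lower bound concerns the counts only, and the label may be more stable. Leaky neurons are not covered.

## References

[1] E. Araya, M. Datres, G. Kutyniok. Random spiking neural networks are stable and spectrally simple. Full version: ICLR 2026, arXiv:2511.00904.

[2] J. Jonasson, J. E. Steif, O. Zetterqvist. Noise sensitivity and stability of deep neural networks for binary classification. arXiv:2308.09374, 2023.

[3] J. Ding et al. Robust stable spiking neural networks. ICML, 2024.

[4] B. A. Moser, M. Lunglmayr. Spiking neural networks in the Alexiewicz topology: a new perspective on analysis and error bounds. *Neurocomputing*, 2024.

[5] Z. Yan et al. Latency and accuracy tradeoffs in spiking neural networks. arXiv:2609.35260, 2026.

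[6] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.

[7] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. FOCS, 2008.

[8] V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. arXiv:1301.4807, 2013.

[9] D. Kozbur. Dimension-free anticoncentration bounds for Gaussian order statistics with discussion of applications to multiple testing. arXiv:2107.10766, 2021.

[10] G. Peccati, N. Turchi. The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. arXiv:2109.12137, 2021.

[11] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 1967.

## Appendix A: Proof of Theorem 1

### A.1 Deterministic facts

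**Lemma 4.** *Let $z,z'\in\mathbb R^t$ and $k\le t$, and put $z_0=0$.*

*(i) $N_k(z/\mu)$ is nonincreasing in $\mu>0$. If $N_k(z)\le M$ and $1\le\mu\le1+1/M$, then $N_k(z/\mu)\ge N_k(z)-1$.*

*(ii) $|N_k(z)-N_k(z')|\le\lceil\|z-z'\|_\infty\rceil$.*

*(iii) $\min_{0\le j\le k}(z_j+k-j)-1<N_k(z)\le\max_{0\le j\le k}z_j$. In particular, $N_k(z)=\lfloor z_k\rfloor$ if $0\le z_k-z_j\le k-j$ for all $0\le j\le k$.*

*Proof.* We have $N_k(z)\ge m$ if and only if there are times $k_1<\dots<k_m\le k$ with $z_{k_i}\ge i$ for all $i$. The spike times form such a sequence. Conversely, any such sequence gives $N_{k_i}\ge i$ by induction on $i$.

This criterion gives the monotonicity in (i). For the rest of (i), drop $k_1$ and use $i/\mu\ge i-1$ for $i\le M$. For (ii), drop the first $\lceil\|z-z'\|_\infty\rceil$ times.

For (iii), let $j\le k$ be the last time with a spike, or $0$ if there is none. Then $N_k=N_j\le z_j$. If instead $j$ is the last time without a spike, or $0$, then $N_j>z_j-1$ and $N_k=N_j+k-j$. ∎

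Next we cover the jumps of $N_t$ by convex pieces. Let $M\in\{2,4,8,\dots\}$ with $M\le2t$. A *pattern of scale $M$* is a pair $\sigma=(S,k)$ in which $S\subseteq[t]$, $|S|\le M$, and $k$ is the $r$-th smallest element of $S$ for some $r\in[M/2,M)$. There are at most $Mt^M\le(2t)^M$ such patterns.

Put $m_j=|S\cap[j]|$. Let $\tau=\max S$ if $|S|=M$, and $\tau=t$ otherwise. Define $F_\sigma$ as the set of $z\in\mathbb R^t$ with $z_k=r$ and

$$
\begin{cases}
z_j>m_{j-1}+1 & \text{for } j\in S\setminus\{k\},\\
z_j<m_{j-1}+1 & \text{for } j\notin S,\ j<k,\\
z_j<m_{j-1} & \text{for } j\notin S,\ k<j\le\tau .
\end{cases}
$$

This set is convex and relatively open in the hyperplane $\{z_k=r\}$. If $z\in F_\sigma$, its spike times up to $\tau$ form the set $S$. For $\mu>1$ close enough to $1$, those of $z/\mu$ form $S\setminus\{k\}$.

The sets $F_\sigma$ of one scale are disjoint. Indeed, $z$ determines $S$ as its first $\min\{M,N_t(z)\}$ spike times, and $k$ is the only one of them at which $z$ equals the threshold. They are also separated along rays.

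**Lemma 5.** *Let $\sigma,\sigma'$ have scale $M$, let $z\in F_\sigma$, and let $1<\mu<1+1/M$. Then $z/\mu\notin F_{\sigma'}$.*

*Proof.* Suppose that $z/\mu\in F_{\sigma'}$, and mark the data of $\sigma'$ by primes. Choose $1<\mu_1<\mu<\mu_2\le1+1/M$, with $\mu_1$ close to $1$ and $\mu_2$ close to $\mu$. Let $m=N_\tau(z)\le M$. Then $N_\tau(z/\mu_1)=m-1$, so Lemma 4(i) gives

$$N_\tau(z/\mu)=N_\tau(z/\mu_2)=m-1.\tag{2}$$

Since $m-1<M$, we have $\tau\le\tau'$. We also have $k'\le\tau$. This is clear if $\tau=t$. Otherwise $m=M$, so $z/\mu$ has fired $M-1\ge r'$ times by time $\tau$.

Passing from $z/\mu$ to $z/\mu_2$ removes the spike at $k'$ and changes nothing else up to time $\tau'$. As $k'\le\tau\le\tau'$, this lowers $N_\tau$ by one, which contradicts (2). ∎

### A.2 Reduction to a surface integral

The function $N_t$ is locally constant off the hyperplanes $\{z_k=r\}$ with $k,r\in[t]$. A centered Gaussian vector almost surely avoids them. By adding independent noise and letting it tend to zero, we may therefore assume that $(X,Y)$ is nondegenerate.

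Write $(X,Y)$ as a linear image of a standard Gaussian vector $v\in\mathbb R^{2t}$. Let $D=Y-X$ and $\rho(v)=\|D\|_\infty$. The seminorm $\rho$ has Lipschitz constant $\kappa=\max_k\operatorname{sd}(D_k)\le\sqrt{\pi/2}\,\mathbb E\rho$. The Gaussian Poincaré inequality gives

$$\mathbb E\rho^2\le(\mathbb E\rho)^2+\kappa^2\le3(\mathbb E\rho)^2.\tag{3}$$

Almost surely, the segment from $X$ to $Y$ meets the hyperplanes one at a time. Suppose that $N_t$ changes at a crossing point $z$ with $z_k=r$. Then $N_{k-1}(z)=r-1$, and the runs on the two sides of the hyperplane have counts $r$ and $r-1$ at time $k$.

Two runs with counts $m$ and $m-1$ both fire at a later step $j$ if $z_j>m+1$, and both stay silent if $z_j<m$. Otherwise they merge permanently. Since they have not merged by time $t$, the jump has size one, and $z\in F_\sigma$ for a pattern whose scale satisfies $M/2\le r<M$. Hence

$$\mathbb E|N_t(X)-N_t(Y)|\le\sum_M\sum_\sigma\mathbb P\big[X+sD\in F_\sigma\text{ for some }s\in[0,1]\big].$$

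For fixed $s$, write $X+sD=Av$. Let $a_k\neq0$ be the rows of $A$, and put $Q_\sigma=\{v:Av\in F_\sigma\}$. Condition on $D$ and parametrize $X=z-sD$ by $(z,s)\in F_\sigma\times[0,1]$. The Jacobian is $|D_k|\le\rho$. So the last probability is at most $\int_0^1 I_\sigma\,ds$, where

$$I_\sigma=\frac1{\|a_k\|}\int_{Q_\sigma}\rho\,\varphi\,d\mathcal H$$

and $\mathcal H$ is surface measure on the hyperplane $\{\langle a_k,v\rangle=r\}$. There are at most $\log_2(2t)$ scales. It therefore suffices to prove, for each $s$ and each scale $M$, that

$$\sum_\sigma I_\sigma\le C\log(2t)\,\mathbb E\rho.\tag{4}$$

### A.3 Proof of (4)

Discard the empty sets $Q_\sigma$. Let $p_\sigma$ be the point of smallest norm in the closure of $Q_\sigma$. Then $\langle a_k,p_\sigma\rangle=r$, and convexity gives $\langle p_\sigma,v\rangle\ge\|p_\sigma\|^2$ on $Q_\sigma$. Put $R=8M\log(2t)\ge M$. Split $Q_\sigma$ into a *near* part, where $\langle p_\sigma,v\rangle\le R$, and the remaining *far* part.

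**Near parts.** Consider the tube

$$U_\sigma=\{v+\varepsilon p_\sigma:\ v\in Q_\sigma^{\rm near},\ 0\le\varepsilon<1/R\}.$$

Since $Q_\sigma$ is convex and relatively open, $(v+\varepsilon p_\sigma)/(1+\varepsilon)\in Q_\sigma$. A point in two different tubes would thus give $z\in F_\sigma$ and $z/\mu\in F_{\sigma'}$ with $\sigma\neq\sigma'$ and $1\le\mu<1+1/M$. Disjointness of the pieces excludes $\mu=1$, and Lemma 5 excludes $\mu>1$. So the tubes are disjoint.

The volume element of $U_\sigma$ is $(r/\|a_k\|)\,d\mathcal H\,d\varepsilon$. On the near part we have $\|p_\sigma\|^2\le\langle p_\sigma,v\rangle\le R$, and hence

$$\varphi(v+\varepsilon p_\sigma)\ge e^{-2}\varphi(v),\qquad \rho(v)\le\rho(v+\varepsilon p_\sigma)+\kappa .$$

Using $r\ge M/2$, we obtain

$$\sum_\sigma I_\sigma^{\rm near}\le\frac{2e^2R}{M}\sum_\sigma\int_{U_\sigma}(\rho+\kappa)\varphi\le16e^2\log(2t)\,(\mathbb E\rho+\kappa).$$

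**Far parts.** On the far part,

$$\langle p_\sigma/\|p_\sigma\|,v\rangle\ge\max\{\|p_\sigma\|,R/\|p_\sigma\|\}\ge\sqrt R.\tag{5}$$

Let $b=r/\|a_k\|$, so that $1/\|a_k\|\le b$. On the hyperplane, $\varphi\,d\mathcal H$ is $\varphi(b)$ times the law of $b\,a_k/\|a_k\|+v^\perp$, where $v^\perp$ is standard Gaussian on $a_k^\perp$. Under this law, (5) has probability at most $e^{-(\sqrt R-b)_+^2/2}$. By Jensen's inequality and (3), the $L^2$ norm of $\rho$ under this law is at most $b\kappa+\sqrt3\,\mathbb E\rho$. Cauchy–Schwarz now gives

$$I_\sigma^{\rm far}\le C\,b(1+b)\,e^{-b^2/2}\,e^{-(\sqrt R-b)_+^2/4}\,\mathbb E\rho\le Ce^{-R/8}\,\mathbb E\rho,$$

because $b^2+(\sqrt R-b)_+^2\ge R/2$. There are at most $(2t)^M=e^{R/8}$ patterns, so the far parts contribute at most $C\,\mathbb E\rho$. This proves (4) and Theorem 1. ∎

## Appendix B: Proof of Theorem 2

**Part (a).** If $s_t(x)\ne s_t(y)$, the counts differ at time $t-1$ or at time $t$. Moreover,

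$$\mathbb E\|X-Y\|_\infty\le\frac1\theta\sum_{k\le t}\mathbb E|w^\top(x_k-y_k)|\le\frac2\theta\sum_{k\le t}\sqrt{\nu_k}\le\frac{2t\sqrt{\bar\nu_t}}\theta.\tag{6}$$

Theorem 1 gives the first term of the minimum.

For the second term, let $\tilde X=(0,X_1,\dots,X_{t-1})$. Then $N_t(\tilde X)=N_{t-1}(X)$ and $\mathbb E\|X-\tilde X\|_\infty\le\sqrt{2\log(2t)}/\theta$. Theorem 1 gives $\mathbb P[s_t(x)=1]\le C\log^{5/2}(2t)/\theta$, and the same holds for $y$.

**Part (b).** Let $t=2p$. Take any path $V_0=0,V_1,\dots,V_p$ in $\mathbb Z^n$ with $\|V_j-V_{j-1}\|_\infty\le1$. It defines a $\pm1$ input through the partial sums

$$\sum_{k\le2j}x_k=2V_j,\qquad\sum_{k\le2j-1}x_k=2\min(V_{j-1},V_j)+\mathbf 1,\tag{7}$$

where the minimum is coordinatewise. Our input $x$ probes the threshold in many independent directions, while $y$ also accumulates an offset.

Let $m=\lfloor\sqrt{(p-1)/4}\rfloor$, and first suppose that $m\ge4$. Choose disjoint blocks of coordinates:

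- $J_1,\dots,J_m$, each of size $q$;
- $J_*$, of size $\lceil\theta^2n/8\rceil$;
- $H$, of size $\min\{\lfloor\nu n\rfloor,\lfloor n/8\rfloor\}$;
- $J_0$, containing the remaining coordinates.

Let $g_1,\dots,g_m,g_*,g_H,g_0$ be the sums of the weights over these blocks. They are independent. Define $b$ by $\operatorname{sd}(2mg_1)=\theta/b$. For $n\ge n_*(t,\theta)$ we can choose $q$ so that $\frac1{4m}\le\bar\Phi(b)\le\frac1{2m}$. Then $b\ge1$, $b^2\ge c\log(2t)$ and $mq/n=\theta^2/(4mb^2)\le1/16$. So the blocks fit, and $|J_0|\ge n/2$.

The path $V$ of $x$ stays at $0$ for $j\le m^2$. During the next $2m^2$ steps it moves from $0$ to $m\mathbf 1_{J_i}$ and back in unit steps, for $i=1,\dots,m$ in turn. It then stays at $0$ until the last step, where $V_p=\mathbf 1_{J_*}$. The path of $y$ is

$$V'_j=V_j+\min\{j,\ m^2,\ (4m^2-j)_+\}\,\mathbf 1_H .$$

The inputs differ only on $H$, so they are $\nu$-close.

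Put $\Delta=2m^2\sqrt{|H|/n}\ge ct\sqrt\nu$ and $\eta=\min\{\Delta,\theta/b^2\}$. For $i\in[m]$, let $\mathcal E_i$ be the event that

$$g_0\le-2,\qquad 2m^2g_H\le-\Delta,\qquad\theta\le2g_*<2\theta,$$

$$\theta\le2mg_i<\theta+\eta,\qquad 2mg_j<\theta\quad\text{for all } j\in[m]\setminus\{i\}.$$

On $\mathcal E_i$ we have $w^\top\mathbf 1\le-2+2\theta\le0$. By (7), $\max_{k<t}X_k=2mg_i/\theta\in[1,2)$, so $N_{t-1}(X)=1$. During the probes $Y_k\le X_k-\Delta/\theta<1$, and at all other times before $t$ we have $Y_k\le0$. So $N_{t-1}(Y)=0$. Finally $X_t=Y_t\in[1,2)$, which gives $s_t(x)=-1$ and $s_t(y)=1$.

The conditions on $g_0$, $g_H$ and $g_*$ each have probability at least $c$. Those on the $g_j$ with $j\ne i$ have joint probability at least $1/2$. Since $b\eta/\theta\le1/b$ and $\varphi(b)\ge b\bar\Phi(b)$, the condition on $g_i$ has probability at least

$$e^{-3/2}\varphi(b)\,\frac{b\eta}\theta\ge\frac{c\,b^2\eta}{m\theta}.$$

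The events $\mathcal E_i$ are disjoint. Their union therefore has probability at least $cb^2\eta/\theta=c\min\{1,b^2\Delta/\theta\}$, as required.

For the label, replace the condition on $g_*$ by $g_*\le0$. The final counts under $(x,y)$ are then $(1,0)$. They are $(0,0)$ with probability at least $c$, namely when $g_0\le-2$, $g_H\le0$, $g_*\le0$ and $2mg_j<\theta$ for all $j\in[m]$. The labels differ if output neuron 1 has counts $(0,0)$ and the independent output neuron 2 has counts $(1,0)$.

If $m<4$, then $t$ is bounded. Omit the blocks $J_1,\dots,J_m$ and keep both paths at $0$ until the last step. Set $V_p=\mathbf 1_{J_*}$, $V'_p=V_p+\mathbf 1_H$ and $\Delta=2\sqrt{|H|/n}$. On the event

$$g_0\le-2,\qquad 2g_H\le-\Delta,\qquad\theta\le2g_*<\theta+\min\{\Delta,\theta\},$$

the only spike in either run is that of $x$ at time $t$. This event has probability at least $c\min\{1,\Delta/\theta\}$. The statement about the label follows as before.

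**Part (c).** Take inputs that are constant in time, at Hamming distance $h=\lfloor n\min\{\nu,t^{-2}\}\rfloor\ge1$. Put $\delta=\sqrt{h/n}\le1/t$. The two input currents are $a+d$ and $a-d$, with independent $a\sim\mathcal N(0,1-\delta^2)$ and $d\sim\mathcal N(0,\delta^2)$. By Lemma 4(iii), a constant current $\alpha\in[0,\theta]$ gives $N_k=\lfloor k\alpha/\theta\rfloor$.

At least $t/(8\theta)$ integers $j$ satisfy $j\theta/t\in[1/4,1/2]$. For each of them, consider the event

$$\delta/16\le d\le\delta/8,\qquad|a-j\theta/t|<d.$$

These events are disjoint, and each has probability at least $c\delta$. On such an event $a\pm d\in[0,\theta]$ and $2dt\le1/4$, so

$$(t-1)(a+d)<j\theta<t(a+d),\qquad (j-1)\theta<(t-1)(a-d)\le t(a-d)<j\theta.$$

Only the first run fires at time $t$. The total probability is at least $ct\delta/\theta$, which proves (c). ∎

## Appendix C: Proof of Theorem 3(a)

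We may assume that $x\ne y$, so $T^2\bar\nu_T\ge1/n$. Let $\mathbb E_l$ denote expectation given the layers before $l$. Under this conditioning, the neurons of layer $l$ have i.i.d. Gaussian drives $(X^i,Y^i)$. Let $C_0\ge3$ be a valid constant in Theorem 1, and put

$$\pi_l=\min\{1,\ C_0\log^2(2T)\,\mathbb E_l\|X^1-Y^1\|_\infty\}.$$

At each time $k\le T$, the two counts of a neuron differ with conditional probability at most $\pi_l$. For $l<L$, define

$$\Gamma_l=\max_{k\le T}\frac1n\sum_{i=1}^n\big(N_k(X^i)-N_k(Y^i)\big)^2 .$$

By Lemma 4(ii), the $i$-th summand is at most $\mathbb 1\{N_k(X^i)\ne N_k(Y^i)\}+4\|X^i-Y^i\|_\infty^2$. The maximum of $T$ binomial variables with means at most $n\pi_l$ has expectation at most $\log(Te^{(e-1)n\pi_l})$, by the exponential moment bound. Together with (3), this gives

$$\mathbb E_l\Gamma_l\le14\pi_l+\frac{\log T}n\qquad\text{on }\{\pi_l<1\}.$$

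In either coding, the drives of the next layer satisfy $\mathbb E_{l+1}\|X-Y\|_\infty\le\frac2\theta\sqrt{2\log(2T)\,\Gamma_l}$. Put $\Lambda=C\log^{5/2}(2T)/\min\{1,\theta\}$ with $C$ large. Jensen's inequality gives

$$\mathbb E_l\pi_{l+1}\le\frac\Lambda2\sqrt{\pi_l+\frac{\log T}n}.$$

This also holds when $\pi_l=1$, since $\Lambda\ge2$.

Let $q_l=\Lambda^2(T^2\bar\nu_T)^{1/2^l}$, and note that $q_l\ge(\log T)/n$. By (6), $\pi_1\le q_1$. If $\mathbb E\pi_l\le q_l$, then $\mathbb E\pi_{l+1}\le\Lambda\sqrt{q_l}=q_{l+1}$. Hence $\mathbb P[K(x)\ne K(y)]\le q_L$. A union bound over the output neurons gives the statement about the label. ∎

## Appendix D: Proof of Theorem 3(b)

Here constants may depend on $\theta$ and $L$, but not on $T$, $\nu$ or $n$. Put

$$\epsilon_l=\min\{1,T^2\nu\}^{1/2^l}\ge n^{-1/2}.$$

We use Šidák's inequality [11]: centered jointly Gaussian variables $Z_i$ satisfy $\mathbb P[|Z_i|\le c_i\ \forall i]\ge\prod_i\mathbb P[|Z_i|\le c_i]$.

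We pass from one neuron to its whole layer by Chebyshev's inequality. The neurons are conditionally i.i.d., the averaged quantities are bounded by $T^2$, and $n\epsilon_l\ge\sqrt n$. So for fixed $T$ the failure probabilities tend to zero as $n\to\infty$, uniformly in $\nu$.

### D.1 Signed networks

Call a pair of drives *$B$-regular* if

$$X_k=k(a+\gamma)+\zeta_k,\qquad Y_k=k(a+\gamma')+\zeta'_k,$$

where $a,\gamma,\gamma',\zeta_k,\zeta_k'$ are centered and jointly Gaussian with standard deviations at most $B$, the variable $a$ is independent of the others, and $\operatorname{sd}(a)\ge1/B$. Set $\zeta_0=\zeta'_0=0$. Let $r$ and $r'$ be the projections of $a+\gamma$ and $a+\gamma'$ onto $[0,1]$.

**Lemma 6.** *For $T\ge2$ and $B$-regular drives, the following hold with constants depending only on $B$.*

*(i) $\mathbb P[N_T(X)=N_T(Y)=0]\ge c$.*

*(ii) $\mathbb E(N_k(X)-kr)^2\le C$ and $\mathbb E(N_k(Y)-kr')^2\le C$ for all $k\le T$.*

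*(iii) $\mathbb P[N_T(X)\ne N_T(Y)]\ge c\min\{1,\delta\}$, where $\delta=\operatorname{sd}(X_T-Y_T)$.*

*Proof.* (i) By Šidák's inequality, with probability at least $c$ we have $|\gamma|,|\gamma'|\le1/8$ and $|\zeta_k|,|\zeta'_k|\le k/8$ for all $k$. If also $a\le-1/4$, neither run fires.

(ii) Let $d$ be the distance from $a+\gamma$ to $\{0,1\}$. Apply Lemma 4(iii) and $0\le N_k\le k$ in each of the cases $a+\gamma<0$, $0\le a+\gamma\le1$ and $a+\gamma>1$. This gives

$$|N_k(X)-kr|\le1+\max_{0\le j\le k}\big(|\zeta_j|-d\min\{j,k-j\}\big).$$

For $\lambda>0$ and $0<\eta\le1$, the maximum exceeds $\lambda$ with probability at most

$$\mathbb P[d\le\eta]+4\sum_{i\ge0}e^{-(\lambda+\eta i)^2/(2B^2)}\le C\eta+C\eta^{-1}e^{-\lambda^2/(2B^2)}.$$

Take $\eta=e^{-\lambda^2/(4B^2)}$ and integrate. The proof for $Y$ is identical.

(iii) Let $E$ be the event that $|\gamma|,|\gamma'|\le1/8$ and

$$|\zeta_T-\zeta_k|,\ |\zeta'_T-\zeta'_k|\le(T-k)/8\qquad\text{for }0\le k<T.$$

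Šidák's inequality gives $\mathbb P[E]\ge c$. For small $c'$, the event $E'=E\cap\{|X_T-Y_T|\ge c'\delta\}$ has probability at least $c/2$, and it is independent of $a$.

On $E'\cap\{1/4\le a\le3/4\}$, Lemma 4(iii) gives $N_T(X)=\lfloor X_T\rfloor$ and $N_T(Y)=\lfloor Y_T\rfloor$. Given the other variables, these floors differ for a $1$-periodic set of values of $Ta$, of measure at least $\min\{1,c'\delta\}$ per period. The variable $Ta$ has density at least $c/T$ on $[T/4,3T/4]$, an interval that contains $\lfloor T/2\rfloor$ periods. ∎

Take inputs that are constant in time, at Hamming distance $\min\{\lfloor\nu n\rfloor,\lfloor n/2\rfloor\}$. We show by induction that, with probability $1-o(1)$ over the earlier layers, the drives of layer $l$ are $B_l$-regular with $\delta\ge c\epsilon_l$, where $B_l$ depends only on $\theta$ and $l$. For $l=1$, let $a$ be the contribution of the coordinates where the inputs agree, and take $\zeta=\zeta'=0$.

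Assume the claim for a hidden layer $l$. Write $N_{k,i},N'_{k,i}$ for the counts of its $i$-th neuron, and $r_i,r_i'$ for the corresponding projections. By Lemma 6 and Chebyshev's inequality, the following hold with probability $1-o(1)$:

- a set $I$ of at least $cn$ neurons is silent in both runs;
- $\sum_i(N_{k,i}-kr_i)^2\le Cn$ for all $k\le T$, and likewise for the second run;
- $\sum_i(N_{T,i}-N'_{T,i})^2\ge c\epsilon_ln$.

A neuron of layer $l+1$ has drive $X_k=\theta^{-1}\sum_iw_i(2N_{k,i}-k)$. Put

$$a=-\frac1\theta\sum_{i\in I}w_i,\qquad\gamma=\frac1\theta\sum_{i\notin I}w_i(2r_i-1),\qquad\zeta_k=\frac2\theta\sum_{i\notin I}w_i(N_{k,i}-kr_i),$$

and define $\gamma',\zeta'$ in the same way. These drives are $B_{l+1}$-regular with $\delta\ge c\sqrt{\epsilon_l}=c\epsilon_{l+1}$, which completes the induction. Lemma 6(iii) in layer $L$ proves the theorem for signed networks.

### D.2 Networks with $0/1$ spikes

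Consider a neuron that is silent before time $T$ in both runs. Say that it has type $00$, $10$ or $11$ if at time $T$ it fires in neither run, under $x$ only, or in both runs. We prove the following claim by induction, with probability $1-o(1)$ over the earlier layers.

*Claim.* A neuron of layer $l$ has each of the types $00$ and $11$ with probability at least $c$, and type $10$ with probability at least $c\epsilon_l$. Its two final counts have second moments at most $C$.

**First layer.** Let $T=2p$ and $n\ge T^2$. Choose disjoint blocks $J$ and $H$ of sizes $\lfloor n/4\rfloor$ and $\lfloor n\min\{\nu,T^{-2}\}\rfloor$. Let $g_J,g_H,g_0$ be the weight sums over $J$, $H$ and the remaining coordinates. Define the inputs through (7), with

$$V_j=0\ \ (j<p),\qquad V_p=\mathbf 1_J,\qquad V'_j=V_j+j\mathbf 1_H.$$

They are $\nu$-close, and $\delta=\operatorname{sd}(Tg_H)$ lies in $[\epsilon_1/\sqrt2,1]$. On the event

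$$g_0\le-\theta,\qquad0\le g_J\le\theta,\qquad-\theta\delta/2\le Tg_H\le-\theta\delta/4,$$

there is no spike before $T$. The types $00$, $10$ and $11$ then occur when $2g_J/\theta$ lies in $[0,1)$, $[1,1+\delta/4)$ and $[3/2,2]$, respectively. By Lemma 4(iii), both counts are always at most $(|w^\top\mathbf 1|+2|g_J|+T|g_H|)/\theta$. This proves the claim for $l=1$.

**Inductive step.** Let $I$ and $I'$ be the sets of neurons of types $11$ and $10$ in a hidden layer $l$. With probability $1-o(1)$,

$$|I|\ge cn,\qquad|I'|\ge c\epsilon_ln,\qquad\sum_i\big(N_{T,i}^2+(N'_{T,i})^2\big)\le Cn.$$

A neuron of the next layer has drives

$$X_k=\xi_k+(a+a')\mathbb 1\{k=T\},\qquad Y_k=\xi'_k+a\,\mathbb 1\{k=T\}.$$

Here $a=\theta^{-1}\sum_{i\in I}w_i$, $a'=\theta^{-1}\sum_{i\in I'}w_i$, $\xi_k=\theta^{-1}\sum_{i\notin I\cup I'}w_iN_{k,i}$, and $\xi'$ is defined likewise. The variables $a$, $a'$ and $(\xi,\xi')$ are independent. Also $c\le\operatorname{sd}(a)\le C$, and $\delta=\operatorname{sd}(a')$ satisfies $c\epsilon_{l+1}\le\delta\le C$.

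Counts are nonnegative and nondecreasing in time. So the variances $\omega_k=\operatorname{Var}\xi_k$ are nondecreasing, are smaller than a constant $C'$, and satisfy

$$\mathbb E(\xi_k-\xi_j)^2\le\omega_k-\omega_j\qquad(0\le j\le k).$$

Let $k_i$ be the first index $j\ge0$ with $\lfloor2^i\omega_j/C'\rfloor=\lfloor2^i\omega_k/C'\rfloor$. Then $\xi_k=\sum_{i\ge1}(\xi_{k_i}-\xi_{k_{i-1}})$. As $k$ varies, level $i$ contains at most $2^i$ distinct increments, each of variance at most $2C'2^{-i}$. The same holds for $\xi'$. This decomposition has two consequences.

First, $\max_k|\xi_k|$ and $\max_k|\xi'_k|$ have $L^2$ norm at most $C\sum_i\sqrt i\,2^{-i/2}\le C$. Lemma 4(iii) then bounds the second moments of the counts.

Second, by Šidák's inequality, the event that every increment of every level $i$ is at most $2^{-i/4}/12$ in absolute value has probability at least

$$\prod_{i\ge1}\big(1-2\bar\Phi(c2^{i/4})\big)^{2^{i+1}}>0.$$

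On this event, all $|\xi_k|$ and $|\xi'_k|$ are at most $1/2$, so neither run fires before $T$. By symmetry and independence, we may also require $\xi_T\ge\xi'_T$ and $\delta/2\le a'\le\delta$ at the cost of a constant factor.

The type is then $00$, $10$ or $11$ according to whether $a$ lies below, inside or above the interval $[1-\xi_T-a',\,1-\xi'_T)$. This interval has bounded endpoints and length at least $\delta/2\ge c\epsilon_{l+1}$. The claim follows for layer $l+1$.

In layer $L$, type $10$ implies $K(x)\ne K(y)$. With two classes, the labels differ if output neuron 1 has type $00$ and output neuron 2 has type $10$. These neurons are conditionally independent, so this has probability at least $c\epsilon_L$. ∎
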